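# Global Convergence of the Method of Shortest Residuals with Overshooting Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Yuan proved that the Fletcher-Reeves and Polak-Ribière-Polyak versions of the method of shortest residuals give $\liminf\|g_k\|=0$ under the strong Wolfe conditions, and that the Wolfe conditions alone do not suffice. We determine how far a Wolfe step may overshoot. Suppose that $g_{k+1}^Td_k\le\psi(\|d_k\|)\|d_k\|$, where $\psi$ is positive and nondecreasing; a linear $\psi$ covers the strong Wolfe conditions. In dimension at least two, the Fletcher-Reeves version converges for all functions that are bounded below and whose first $p$ derivatives are Lipschitz continuous if and only if $\int_0^1\psi(t)^{1/p-2}\,dt=\infty$. The examples proving necessity have unbounded level sets. For a Lipschitz gradient and a bounded level set, the Polak-Ribière-Polyak version converges whenever $\psi(0+)=0$. This is also necessary if the angle test restarts the method only at exact collinearity. Finally, for quasiconvex functions that are bounded below and have a Lipschitz gradient, the Wolfe conditions alone suffice for the first version, and for the second if the level set is bounded.

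Mathematics Subject Classification: 65K05, 90C30.

## 1. Introduction

Conjugate gradient methods for the problem

$$\min_{x\in\Re^n} f(x) \tag{1.1}$$

generate iterates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

where $d_k$ combines the gradient $g_k=\nabla f(x_k)$ with the previous direction. In the method of shortest residuals (SR), $d_1=-g_1$, and $d_k$ is the shortest vector on the line through $-g_k$ and $\beta_kd_{k-1}$:

$$d_k=-(1-\lambda_k)g_k+\lambda_k\beta_kd_{k-1},\qquad \lambda_k=\frac{\|g_k\|^2+\beta_kg_k^Td_{k-1}}{\|g_k+\beta_kd_{k-1}\|^2}. \tag{1.3}$$

The method goes back to Hestenes [4] and to the conjugate subgradient methods of Wolfe [11] and Lemaréchal [5]. The parameter $\beta_k$ is due to Pytlak [8]. The choices

$$\beta_k=1 \tag{1.4}$$

and

$$\beta_k=\frac{\|g_k\|^2}{|g_k^T(g_k-g_{k-1})|} \tag{1.5}$$

give the Fletcher-Reeves version (FRSR) and the Polak-Ribière-Polyak version (PRPSR).

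The stepsize $\alpha_k>0$ is usually required to satisfy the Wolfe conditions

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{1.6}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.7}$$

with $0<\delta<\sigma<1$. These allow a step to overshoot, that is, to end where $f$ is rising steeply along $d_k$. The strong Wolfe conditions add the requirement $g_{k+1}^Td_k\le\sigma|g_k^Td_k|$. We say that a run of the method *converges* if it stops at a stationary point or

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.8}$$

The closest earlier work is that of Dai and Yuan [2], who considered functions that are bounded below and have a Lipschitz gradient. They proved that both versions converge under the strong Wolfe conditions, assuming a bounded level set for PRPSR. They also proved convergence under (1.6)-(1.7) if the stepsizes are bounded or $f$ is uniformly convex, and showed by an example that (1.6)-(1.7) are not enough in general.

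Further versions of the SR method are studied in [9, 10]. As regards overshooting in FRSR and PRPSR, we know of no published result that closes the gap left in [2]. For other conjugate gradient methods, recent work obtains convergence under the Wolfe conditions by modifying and restarting the direction [7] or, in vector optimization, by adding a tolerance to the line search [6].

We leave the directions unchanged and measure the overshoot by the condition

$$g_{k+1}^Td_k\le\psi(\|d_k\|)\,\|d_k\|. \tag{1.9}$$

Throughout, $\psi:(0,\infty)\to(0,\infty)$ is nondecreasing. SR directions satisfy $g_k^Td_k=-\|d_k\|^2$, so the strong Wolfe conditions correspond to $\psi(t)=\sigma t$. If the gradient has Lipschitz constant $L$, a bound $\alpha_k\le M$ implies (1.9) with $\psi(t)=LMt$. Thus all the positive results of [2] concern a linear $\psi$.

Our main result is that, for $n\ge2$, conditions (1.6), (1.7) and (1.9) make FRSR converge on all functions that are bounded below and have $p$ Lipschitz derivatives if and only if

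$$\int_0^1\frac{dt}{\psi(t)^{2-1/p}}=\infty. \tag{1.10}$$

For $p=1$, the setting of [2], this is Osgood's condition from the theory of differential equations. If the Hessian is also Lipschitz, the strong Wolfe requirement can be relaxed to $g_{k+1}^Td_k\le M|g_k^Td_k|^{5/6}$ with any constant $M$, and the exponent $5/6$ cannot be lowered.

Section 2 states the algorithm and describes one step geometrically. Section 3 proves that (1.10) is sufficient. It also shows that PRPSR, on a bounded level set, needs only $\psi(0+)=0$, and that (1.9) can be dropped from both results when $f$ is quasiconvex. Section 4 gives the counter-examples, and Section 5 discusses the scope of the results.

## 2. Algorithm

We use the algorithm of [2] with stopping tolerance zero.

**Algorithm 2.1** *Choose $x_1$, $0<b_1\le1$ and $0\le b_2<1$. Stop if $g_1=0$; otherwise set $k=1$.*

Step 1. *Set $d_k=-g_k$.*

Step 2. *Find $\alpha_k>0$ satisfying (1.6)-(1.7), form $x_{k+1}$ by (1.2), and increase $k$ by one. Stop if $g_k=0$.*

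Step 3. *If $|g_k^Td_{k-1}|\ge b_1\|g_k\|\|d_{k-1}\|$, restart at Step 1. For PRPSR, restart also if $|g_k^T(g_k-g_{k-1})|\le b_2\|g_k\|^2$.*

Step 4. *Take $\beta_k$ from (1.4) for FRSR or (1.5) for PRPSR, form $d_k$ by (1.3), and return to Step 2.*

The first test in Step 3 follows (2.6)-(2.7) of [2]; the listing there prints it reversed. The theorems of [2] are stated for $b_1=1$ and $b_2=0$. Here $b_1$ and $b_2$ are arbitrary unless we say otherwise.

Write $f_k=f(x_k)$ and

$$\rho_k=\|d_k\|,\qquad u_k=d_k/\rho_k,\qquad s_k=\alpha_k\rho_k,\qquad a_k=g_{k+1}^Tu_k,\qquad w_k=a_k+\rho_k. \tag{2.1}$$

Thus $s_k$ is the length of step $k$, $a_k$ is the slope of $f$ at its end, and (1.9) reads $a_k\le\psi(\rho_k)$.

**Lemma 2.2** *Every direction is nonzero and satisfies $g_k^Tu_k=-\rho_k$. If $d_{k+1}$ is formed in Step 4, then $g_{k+1}=a_ku_k+h_kv_k$ with $h_k>0$ and a unit vector $v_k\perp u_k$. Define $\theta_k\in(-\pi/2,\pi/2)$ by*

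$$\tan\theta_k=\frac{a_k+\beta_{k+1}\rho_k}{h_k}. \tag{2.2}$$

*Then*

$$u_{k+1}=\cos\theta_k\,u_k-\sin\theta_k\,v_k, \tag{2.3}$$

$$\rho_{k+1}=\beta_{k+1}\rho_k\cos\theta_k=h_k\sin\theta_k-a_k\cos\theta_k. \tag{2.4}$$

**Proof** The first claim is clear for directions formed in Step 1. In Step 4, $g_{k+1}$ and $d_k$ are not collinear, so $h_k>0$. The line through $-g_{k+1}$ and $\beta_{k+1}d_k$ lies in the span of $u_k,v_k$ and is parallel to $\sin\theta_k\,u_k+\cos\theta_k\,v_k$. The right side $z$ of (2.3) is a unit normal to the line in this plane. The shortest vector on the line is therefore

$$d_{k+1}=(\beta_{k+1}d_k^Tz)z=(-g_{k+1}^Tz)z.$$

Since $\beta_{k+1}d_k^Tz=\beta_{k+1}\rho_k\cos\theta_k>0$, all the claims follow. □

## 3. Global Convergence

In this section $f$ is continuously differentiable, and we consider only infinite runs. The basic hypothesis is that of [2].

**Assumption 3.1** *$f$ is bounded below, and $\nabla f$ has Lipschitz constant $L$ on a neighborhood of $\mathcal L=\{x:f(x)\le f(x_1)\}$.*

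For an integer $p\ge2$ we also use the following.

**Assumption 3.2** *The derivatives $\nabla f,\dots,\nabla^pf$ exist and have Lipschitz constant $L$, in the operator norm, on an open convex set containing every point at distance at most $1$ from $\mathcal L$.*

We say that $f$ is of *class $p$* if it satisfies Assumption 3.1 and, when $p\ge2$, Assumption 3.2. For instance, every $C^{p+1}$ function with $\mathcal L$ bounded is of class $p$.

The next lemma is the usual Zoutendijk argument; compare [2, Corollary 3.5].

**Lemma 3.3** *Under Assumption 3.1, both versions of Algorithm 2.1 satisfy*

$$0<(1-\sigma)\rho_k\le w_k\le Ls_k,\qquad \sum_k s_k\rho_k<\infty,\qquad\sum_k\rho_k^2<\infty. \tag{3.1}$$

*If (1.8) fails, there are only finitely many restarts, and for some $\gamma>0$,*

$$\|g_k\|\ge\gamma\qquad\text{for all }k. \tag{3.2}$$

**Proof** By Lemma 2.2, $w_k=(g_{k+1}-g_k)^Tu_k\le Ls_k$. Condition (1.7) reads $a_k\ge-\sigma\rho_k$, and (1.6) reads $f_k-f_{k+1}\ge\delta s_k\rho_k$. As $f$ is bounded below, (3.1) follows. If (1.8) fails, then (3.2) holds because no $g_k$ vanishes. A restart gives $\rho_k=\|g_k\|\ge\gamma$, which can happen only finitely often. □

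For FRSR, (2.2)-(2.4) show that a step without restart satisfies

$$\|u_{k+1}-u_k\|\le\frac{w_k}{h_k},\qquad 0<\log\frac{\rho_k}{\rho_{k+1}}=\frac12\log\Big(1+\frac{w_k^2}{h_k^2}\Big)\le\frac{w_k^2}{2h_k^2}. \tag{3.3}$$

The decay of $\rho_k$ is thus governed by $\sum w_k^2$. The following estimate of this sum is where higher derivatives enter.

**Lemma 3.4** *Let $f$ be of class $p$, and let $B$ be a finite set of consecutive indices such that*

$$w_k\le\eta\le1,\qquad\|u_{k+1}-u_k\|\le\Lambda w_k\qquad(k\in B). \tag{3.4}$$

*Then, with a constant $C$ depending only on $p$, $L$ and $\Lambda$,*

$$\sum_{k\in B}w_k^2\le C\Big(\eta^{2-1/p}\sum_{k\in B}s_k+\eta^2+\sum_{k\in B}s_k\rho_k\Big). \tag{3.5}$$

**Proof** For $p=1$ it suffices to note that $w_k^2\le\eta Ls_k$.

Let $p\ge2$, and put $S=\sum_{k\in B}s_k$ and $\ell=\eta^{1/p}\le1$. Parametrize the polygon formed by the steps in $B$ by arc length, as $x(t)$. On step $k$ put

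$$u(t)=u_k,\qquad\kappa(t)=u_k^T\nabla^2f(x(t))u_k.$$

Then $|\kappa|\le L$, and the integral of $\kappa$ over step $k$ is $w_k>0$.

Call step $k$ *convex* if $\kappa\ge0$ on it. On such a step, the function $\tau\mapsto\nabla f(x_k+\tau u_k)^Tu_k+\rho_k$ is nonnegative, has Lipschitz constant $L$, and rises from $0$ to $w_k$. Its integral over $[0,s_k]$ is therefore at least $w_k^2/(2L)$. This integral equals $f_{k+1}-f_k+s_k\rho_k\le s_k\rho_k$. Hence

$$w_k^2\le2Ls_k\rho_k\qquad\text{for every convex step}. \tag{3.6}$$

Define $C_0=L$ and $C_{i+1}=2L(3\Lambda C_i+1)$. A *chain of order $i$* is a set of consecutive steps of $B$, of total length at most $\ell$, on which $|\kappa|\le C_i\ell^i$. On such a chain,

$$\sum w_k\le C_i\ell^{i+1}. \tag{3.7}$$

We claim that a chain of order $i\le p-2$ can be split into convex steps, at most $4p$ other single steps, and at most $4p$ chains of order $i+1$.

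To see this, let the chain start at $t=0$ from the point $\bar x$ in the direction $\bar u$. By (3.4) and (3.7),

$$\|u(t)-\bar u\|\le\Lambda C_i\ell^{i+1},\qquad\|x(t)-\bar x-t\bar u\|\le\Lambda C_i\ell^{i+2}.$$

So $\kappa(t)$ differs from $\bar\kappa(t)=\bar u^T\nabla^2f(\bar x+t\bar u)\bar u$ by at most $3L\Lambda C_i\ell^{i+1}$. The derivative of $\bar\kappa$ of order $p-2$ has Lipschitz constant $L$ on $[0,\ell]$. Thus $\bar\kappa$ differs from its Taylor polynomial $P$, of degree at most $p-2$, by at most $L\ell^{p-1}\le L\ell^{i+1}$. Altogether, on the chain,

$$|\kappa(t)-P(t)|\le E:=\tfrac12C_{i+1}\ell^{i+1}. \tag{3.8}$$

If $P$ is not constant, the equation $|P(t)|=E$ has at most $2(p-2)$ solutions. Set aside, as single steps, the at most $4(p-2)$ steps whose closed parameter intervals contain a solution. If $P$ is constant, set aside nothing. The remaining steps form at most $4p$ groups of consecutive steps, and on each group one of the following holds throughout.

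- $P>E$. By (3.8), all steps of the group are convex.
- $|P|\le E$. By (3.8), the group is a chain of order $i+1$.
- $P<-E$. Then $\kappa<0$, which is impossible because $w_k>0$.

This proves the claim.

Applying the claim $p-1$ times, we split any chain of order $0$ into convex steps, at most $(4p)^p$ single steps, and at most $(4p)^p$ chains of order $p-1$. A single step has $w_k^2\le\eta^2$. By (3.7), a chain of order $p-1$ has $\sum w_k^2\le(C_{p-1}\ell^p)^2=C_{p-1}^2\eta^2$. With (3.6), every chain of order $0$ therefore satisfies

$$\sum w_k^2\le(4p)^p(1+C_{p-1}^2)\eta^2+2L\sum s_k\rho_k. \tag{3.9}$$

Finally, cut the whole parameter interval $[0,S]$ at the multiples of $\ell$. At most $S/\ell$ steps have a cut in their interior, and each contributes at most $\eta^2$. The other steps form at most $S/\ell+1$ chains of order $0$. Summing (3.9) and using $\eta^2/\ell=\eta^{2-1/p}$ gives (3.5). □

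We can now prove the main convergence theorem.

**Theorem 3.5** *Let $f$ be of class $p\ge1$, and let $\psi$ satisfy (1.10). If (1.9) holds for all large $k$, then the FRSR algorithm satisfies (1.8).*

**Proof** Suppose that (1.8) fails, so that (3.2) holds. Put $q=2-1/p$ and $t_j=2^{-j}$.

Condition (1.10) forces $\psi(0+)=0$. Since $\rho_k\to0$ and $-\sigma\rho_k\le a_k\le\psi(\rho_k)$ for large $k$, both $a_k$ and $w_k$ tend to zero. Also $h_k^2=\|g_{k+1}\|^2-a_k^2$. Hence there is $k_0$ such that, for $k\ge k_0$, no restart occurs, (1.9) holds and $h_k\ge\gamma/2$. By (3.3), $\rho_k$ is then decreasing, $\rho_{k+1}/\rho_k\to1$, and

$$\|u_{k+1}-u_k\|\le\frac{2w_k}\gamma,\qquad\log\frac{\rho_k}{\rho_{k+1}}\le\frac{2w_k^2}{\gamma^2}. \tag{3.10}$$

Define

$$B_j=\{k\ge k_0:\ t_{j+1}<\rho_k\le t_j\},\qquad S_j=\sum_{k\in B_j}s_k,\qquad\eta_j=\psi(t_j)+t_j.$$

Each $B_j$ is a finite set of consecutive indices on which $w_k\le\eta_j$. Moreover $\eta_j\to0$, and (3.1) gives

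$$\sum_jt_jS_j\le2\sum_ks_k\rho_k<\infty. \tag{3.11}$$

Because $\rho_{k+1}/\rho_k\to1$, the sum of $\log(\rho_k/\rho_{k+1})$ over $B_j$ tends to $\log2>1/2$. For large $j$, (3.10) and Lemma 3.4 thus yield

$$\frac{\gamma^2}4\le\sum_{k\in B_j}w_k^2\le C\big(\eta_j^qS_j+\eta_j^2+t_jS_j\big).$$

The last two terms tend to zero. So $S_j\ge c\,\eta_j^{-q}$ for some $c>0$ and all large $j$, and (3.11) gives

$$\sum_jt_j\eta_j^{-q}<\infty. \tag{3.12}$$

Since $q\ge1$ and $\eta_j\to0$, it follows that $t_j/\eta_j\to0$. Hence $\eta_j\le2\psi(t_j)$ for large $j$, and for these $j$,

$$\int_{t_j}^{t_{j-1}}\psi(t)^{-q}\,dt\le t_j\psi(t_j)^{-q}\le2^qt_j\eta_j^{-q}.$$

By (3.12), the integral in (1.10) is finite, a contradiction. □

The case $p=1$ with a linear $\psi$ gives the strong Wolfe and bounded stepsize results of [2, Theorem 3.6]. The theorem also admits unbounded stepsizes with no test on the final slope.

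**Corollary 3.6** *The FRSR algorithm satisfies (1.8) in each of the following cases:*

(i) *$f$ is of class $1$ and $\alpha_k=O(\log k)$;*

(ii) *$f$ is of class $2$ and $\alpha_k=O(k^{1/3})$.*

**Proof** Suppose that (1.8) fails. By Lemma 3.3 and (3.3), $\rho_k^2$ is summable and eventually decreasing, so $k\le\rho_k^{-2}$ for large $k$.

In case (i), $a_k\le L\alpha_k\rho_k=O(\rho_k\log(1/\rho_k))$. Thus (1.9) holds for large $k$ with $\psi(t)=Mt\log(e/t)$ on $(0,1]$ and $\psi=M$ beyond, for some $M$. This $\psi$ satisfies (1.10) with $p=1$.

In case (ii), $s_k=O(\rho_k^{1/3})$. The trapezoidal rule gives

$$0\ge f_{k+1}-f_k\ge\tfrac12s_k(a_k-\rho_k)-\tfrac1{12}Ls_k^3.$$

Hence $a_k\le\rho_k+Ls_k^2/6=O(\rho_k^{2/3})$, and $\psi(t)=Mt^{2/3}$ satisfies (1.10) with $p=2$.

In both cases Theorem 3.5 gives a contradiction. □

For PRPSR, no rate of decay of the final slope is needed. The underlying idea is that slowly turning directions and steps that are long on average are incompatible with a bounded level set. It is due to Gilbert and Nocedal [3] and is also used in [2, Theorem 3.10], which the next theorem contains.

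**Theorem 3.7** *Suppose that Assumption 3.1 holds and $\mathcal L$ is bounded. If $\limsup_ka_k\le0$, then the PRPSR algorithm satisfies (1.8). In particular, this is so if (1.9) holds with $\psi(0+)=0$.*

**Proof** Suppose that (3.2) holds. Since $a_k\ge-\sigma\rho_k$, we have $a_k\to0$. For large $k$ there is no restart and $h_k\ge\gamma/2$. By (2.4),

$$|\sin\theta_k|\le(\rho_{k+1}+|a_k|)/h_k\to0.$$

Choose $k_0$ so that, for $k\ge k_0$, there is no restart and $\cos\theta_k\ge1/2$. Formula (1.5) gives $\beta_{k+1}\ge\gamma/(Ls_k)$, so (2.4) implies

$$s_k\ge\frac\gamma{2L}\,\frac{\rho_k}{\rho_{k+1}}\qquad(k\ge k_0).$$

Let $m$ be so large that $\rho_{m+1}\le\rho_{k_0}$. The inequality between arithmetic and geometric means yields

$$\sum_{k=k_0}^ms_k\ge\frac\gamma{2L}(m-k_0+1). \tag{3.13}$$

On the other hand, $s_k=(x_{k+1}-x_k)^Tu_k$. If $D$ is the diameter of $\mathcal L$, summation by parts gives

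$$\sum_{k=k_0}^ms_k=(x_{m+1}-x_{k_0})^Tu_m+\sum_{k=k_0+1}^m(x_k-x_{k_0})^T(u_{k-1}-u_k)\le D\Big(1+\sum_{k=k_0}^{m-1}|\theta_k|\Big).$$

The right side is $o(m)$, which contradicts (3.13). □

Corollaries 3.7 and 3.9 of [2] show that the Wolfe conditions suffice for uniformly convex $C^2$ functions. In fact, convexity of the sublevel sets is enough.

**Theorem 3.8** *Let $f$ be quasiconvex and satisfy Assumption 3.1, and impose only (1.6)-(1.7) on the stepsizes. Then the FRSR algorithm satisfies (1.8). If $\mathcal L$ is bounded, so does the PRPSR algorithm.*

**Proof** For $x\in\mathcal L$, $f$ does not increase along the segment from $x$ to $x-\nabla f(x)/L$, and it falls by at least $\|\nabla f(x)\|^2/(2L)$. Hence $\|\nabla f\|\le G:=\sqrt{2L(f_1-\inf f)}$ on $\mathcal L$.

Suppose that (3.2) holds, and consider a step with $a_k>0$. It lies in the convex set $\mathcal L$. By (3.1), $\tau=s_k-a_k/L$ belongs to $[0,s_k]$. The Lipschitz condition shows that $z=x_k+\tau u_k$ satisfies

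$$f(z)\le f_{k+1}-\frac{a_k^2}{2L}\le f_k-\frac{a_k^2}{2L}.$$

Along any ray from $z$, $f$ grows at rate at most $G$ until it reaches the value $f_k$. Therefore $z'=z+r\,g_k/\|g_k\|$, with $r=a_k^2/(2LG)$, satisfies $f(z')\le f_k$. Quasiconvexity gives $g_k^T(z'-x_k)\le0$, that is, $r\|g_k\|\le\tau\rho_k$. Thus

$$a_k^2\le\frac{2LG}\gamma\,s_k\rho_k.$$

If instead $a_k\le0$, then $a_k^2\le\rho_k^2$. By (3.1), both $\sum a_k^2$ and $\sum w_k^2$ are finite.

For FRSR, $h_k\ge\gamma/2$ eventually, and (3.3) shows that $\rho_k$ has a positive limit. This contradicts (3.1). For PRPSR, $a_k\to0$, and Theorem 3.7 contradicts (3.2). □

## 4. Counter-examples

We first show that (1.10) is necessary. The iterates will follow a slightly wavy curve to infinity, overshooting a little at each step. Throughout this section $0<\delta<\sigma<1$ are arbitrary and $t_j=2^{-j}$.

**Lemma 4.1** *Let $0<b_1\le1$. Suppose that positive integers $N_j$ and positive numbers $\varepsilon_j$, given for all large $j$, satisfy*

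$$\varepsilon_j\le\min\Big\{\psi(t_{j+2}),\ \frac{b_1}2,\ \frac1{N_j}\Big\},\qquad\sum_j\frac{t_j}{N_j\varepsilon_j^2}<\infty. \tag{4.1}$$

*Then there are a bounded function $f\in C^\infty(\Re^2)$ and an infinite run of the FRSR algorithm that satisfies (1.9) and has $\|g_k\|\ge1$ for all $k\ge2$. For every $p$ with $\sup_j\varepsilon_jN_j^p<\infty$, the derivatives of $f$ up to order $p+1$ are bounded.*

**Proof** Since $N_j\varepsilon_j\le1$, (4.1) implies $t_j/\varepsilon_j\to0$. Choose $j_0$ such that the bound in (4.1) holds and $t_j\le\varepsilon_j/2$ for $j\ge j_0$. Denote points of the plane by $(\xi,y)$.

*The iterates.* We define a polygon with vertices $x_k=(\xi_k,y_k)$, where $\xi_k$ increases. The edge leaving $x_k$ has slope $m_k$ and unit direction $u_k=(1,m_k)/\sqrt{1+m_k^2}$. Put

$$x_1=(-1,0),\qquad m_1=0,\qquad d_1=t_{j_0}u_1,\qquad d_k=(d_{k-1}^Tu_k)u_k\quad(k\ge2), \tag{4.2}$$

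and $\rho_k=\|d_k\|$.

The vertices after $x_1$ are grouped into *waves* $i=0,1,\dots$, defined successively. Wave $i$ has *type* $j=j(i)$ if the edge entering it has $t_{j+1}<\rho_k\le t_j$. Write $N=N_j$ and $\varepsilon=\varepsilon_j$. The wave consists of two *arcs*, numbered $l=2i$ and $l=2i+1$. Arc $l$ has $N$ vertices, with abscissae

$$3l+1+r/N,\qquad r=0,\dots,N-1,$$

and at each of them the slope changes by the rule

$$m_k=m_{k-1}-(-1)^l\varepsilon. \tag{4.3}$$

Within a wave, the slope thus falls from $0$ to $-N\varepsilon\ge-1$ and returns to $0$.

At each of the $2N$ vertices, the direction turns through an angle $\theta\in[\varepsilon/2,\varepsilon]$, and $\rho_k$ is multiplied by $\cos\theta$. We have $1-\theta^2/2\le\cos\theta\le e^{-\theta^2/2}$. So the whole wave multiplies $\rho_k$ by a factor between $1-N\varepsilon^2\ge1/2$ and $\exp(-N\varepsilon^2/4)$. Consequently, at every vertex $x_k$ of a wave of type $j$,

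$$t_{j+2}<\rho_k\le\rho_{k-1}\le t_j. \tag{4.4}$$

Also, the number of waves of type $j$ is at most $1+4\log2/(N_j\varepsilon_j^2)\le4/(N_j\varepsilon_j^2)$. By (4.1),

$$\sum_it_{j(i)}<\infty. \tag{4.5}$$

*Values and gradients.* By (4.5), there is a bounded continuous function $\Phi$ on $[-1,\infty)$ with slope $-2t_{j(i)}$ on $[6i,6i+6]$ and slope $-2t_{j_0}$ on $[-1,0]$. We prescribe $f_k=\Phi(\xi_k)$, $g_1=-d_1$, and

$$g_k=-d_k+(-1)^l(-m_k,1)\qquad\text{for }x_k\text{ on arc }l. \tag{4.6}$$

The two terms in (4.6) are orthogonal, so $\|g_k\|\ge1$ and $g_k^Tu_k=-\rho_k$.

We check that these data form a run of the algorithm. By (4.4), the slope of $\Phi$ is at most $-2\rho_k$ on $[\xi_k,\xi_{k+1}]$. Hence

$$f_k-f_{k+1}\ge2\rho_k(\xi_{k+1}-\xi_k)\ge s_k\rho_k,$$

which gives (1.6). If $x_k$ belongs to a wave of type $j$, then (4.3) and (4.6) give

$$a_{k-1}=\frac{\varepsilon_j}{\sqrt{1+m_{k-1}^2}}-d_k^Tu_{k-1},\qquad 0\le d_k^Tu_{k-1}\le t_j\le\frac{\varepsilon_j}2.$$

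Thus $0<a_{k-1}\le\varepsilon_j$. The lower bound gives (1.7). The upper bound gives (1.9), because $\varepsilon_j\le\psi(t_{j+2})\le\psi(\rho_{k-1})$. It also excludes a restart, because $\varepsilon_j<b_1\|g_k\|$.

Finally, $-g_k$ and $d_{k-1}$ are distinct points of the line $\{z:z^Tu_k=\rho_k\}$. The shortest vector on this line is $d_k$, so (1.3)-(1.4) produce the directions (4.2).

*The function.* On arc $l$, let $P_l$ be the quadratic polynomial with $P_l''=-(-1)^lN\varepsilon$ that satisfies

$$P_l(\xi_k)=y_k,\qquad P_l'(\xi_k)=\tfrac12(m_{k-1}+m_k) \tag{4.7}$$

at the first vertex. By (4.3) and induction, (4.7) holds at every vertex of the arc. On $[3l,3l+3]$ we have $|P_l'|\le3$ and $|P_l''|\le1$, and $\Phi$ is affine.

Fix $\chi\in C^\infty(\Re)$ with support in $(0,3)$ and equal to $1$ near $[1,2]$. Define

$$F(\xi,y)=\sum_{l\ge0}\chi(\xi-3l)\Big[\Phi(\xi)+(-1)^l\sin\big(y-P_l(\xi)\big)\Big],$$

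where a term is zero outside the support of its factor $\chi$. The terms have disjoint supports. So $F$ is smooth and bounded, and its derivatives of each order are bounded.

At a vertex $x_k$ of arc $l$, in a wave of type $j$, we have $F(x_k)=f_k$. The error in the gradient is

$$e_k:=g_k-\nabla F(x_k)=-d_k+\big(2t_j+(-1)^l(P_l'(\xi_k)-m_k),\ 0\big).$$

Hence $\|e_k\|\le3t_j+\varepsilon_j/2\le2\varepsilon_j$.

Fix $\zeta\in C^\infty(\Re^2)$, equal to $1$ near the origin and supported in $\|x\|\le1/3$. Let $N(k)$ be the value of $N$ for the wave containing $x_k$, and set

$$f(x)=F(x)+\big[f_1+g_1^T(x-x_1)\big]\zeta(x-x_1)+\sum_{k\ge2}e_k^T(x-x_k)\,\zeta\big(N(k)(x-x_k)\big).$$

The added terms have disjoint supports, and only finitely many meet any bounded set. Thus $f$ is smooth, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. For a vertex of type $j$, the derivatives of order $r\ge0$ of the added term are $O(\varepsilon_jN_j^{r-1})$, with a constant depending only on $r$ and $\zeta$. This proves that $f$ is bounded and gives the last assertion. □

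**Theorem 4.2** *Fix $n\ge2$, an integer $p\ge1$, $0<\delta<\sigma<1$ and $0<b_1\le1$. The following statements are equivalent:*

(i) *for every $f$ of class $p$ on $\Re^n$, every run of the FRSR algorithm satisfying (1.9) converges;*

(ii) *$\psi$ satisfies (1.10).*

**Proof** Theorem 3.5 shows that (ii) implies (i).

Suppose that (ii) fails, and put $q=2-1/p$. Let $N_j$ be the least positive integer with $N_j^{-p}\le\min\{\psi(t_{j+2}),b_1/2\}$, and let $\varepsilon_j=N_j^{-p}$. Then

$$\frac{t_j}{N_j\varepsilon_j^2}=t_jN_j^{2p-1}\le2^{2p-1}t_j\big[\psi(t_{j+2})^{-q}+(2/b_1)^q\big].$$

This is summable, since

$$t_j\psi(t_{j+2})^{-q}\le8\int_{t_{j+3}}^{t_{j+2}}\psi(t)^{-q}\,dt.$$

So (4.1) holds, and $\varepsilon_jN_j^p=1$. Lemma 4.1 gives a function of class $p$ on $\Re^2$ that violates (i). For $n>2$, let $f$ be independent of the other variables. □

**Corollary 4.3** *Let $n\ge2$ and $\psi(t)=Mt^\nu$, with $M,\nu>0$. Condition (1.9) guarantees convergence of the FRSR algorithm for all functions of class $p$ if and only if $\nu\ge p/(2p-1)$. It guarantees convergence for all functions that are of class $p$ for every $p$ if and only if $\nu>1/2$.*

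**Proof** The first statement is a case of Theorem 4.2. If $\nu>1/2$, then $\nu\ge p/(2p-1)$ for some $p$, so convergence follows. If $\nu\le1/2$, take $\varepsilon_j=Mt_{j+2}^{1/2}$ and $N_j=j^2$. Then (4.1) holds for large $j$, and $\varepsilon_jN_j^p$ is bounded for every $p$. Lemma 4.1 gives the required example. □

The last example shows that, for $b_1=1$, the condition $\psi(0+)=0$ in Theorem 3.7 is necessary even for $C^\infty$ functions. It is a simplified form of the four-point cycle of Dai and Yuan [2, Example 4.1], arranged to have bounded level sets.

**Example 4.4** Let $b_1=1$, let $Q$ be the rotation through $\pi/2$, and put $\tau_k=2^{-k}/100$. Set

$$x_1=(1+6\tau_1,0),\qquad\rho_1=\tau_1,\qquad u_1=\big(-\rho_1,\sqrt{1-\rho_1^2}\big).$$

Choose $f\in C^\infty(\Re^2)$, equal to $\|x\|^2$ outside a large disc, with $f(x_1)=6\tau_1$, $\nabla f(x_1)=-\rho_1u_1$ and

$$f(Q^iz)=z_2-1\qquad\text{for }\|z-(1,1)\|\le1/4,\quad i=0,1,2,3.$$

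We show by induction that either algorithm has a run for which, in the coordinates $z=Q^{1-k}x$,

$$x_k=(1+6\tau_k,y_k),\quad-\tfrac54\le y_k\le0,\quad f_k=6\tau_k,\quad u_k=\big(-\rho_k,\sqrt{1-\rho_k^2}\big),\quad0<\rho_k\le\tau_k, \tag{4.8}$$

and $g_k=(1,0)$ when $k\ge2$.

Given (4.8), move along $u_k$ until the second coordinate equals $1+6\tau_{k+1}$. Then $s_k\le3$, and the first coordinate lies in $[1,1+6\tau_k]$. So $f_{k+1}=6\tau_{k+1}$ and $g_{k+1}=(0,1)$. The Wolfe conditions hold, because

$$f_k-f_{k+1}=3\tau_k\ge s_k\rho_k,\qquad a_k=\sqrt{1-\rho_k^2}>0.$$

In Lemma 2.2 we have $h_k=\rho_k>0$ and $v_k=(a_k,\rho_k)$. Also $g_{k+1}^Tg_k\le0$. Hence neither restart occurs, and $\beta_{k+1}\le1$.

By (2.2), $\theta_k>0$ and $\cos\theta_k\le\rho_k/a_k\le1/2$, so $\rho_{k+1}\le\tau_{k+1}$. By (2.3), the first component of $u_{k+1}$ is negative. Its second component is $g_{k+1}^Tu_{k+1}=-\rho_{k+1}$. The change of coordinates $(z_1,z_2)\mapsto(z_2,-z_1)$ now completes the induction.

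Thus $\|g_k\|=1$ for $k\ge2$, and $a_k\le1$ for all $k$. If $c=\psi(0+)>0$, replace $f$ by $cf$ and $\alpha_k$ by $\alpha_k/c$. The iterates are unchanged, the final slopes are at most $c$, and so (1.9) holds while (1.8) fails.

## 5. Discussion

The table collects the conditions which, added to (1.6)-(1.7), guarantee convergence. Assumption 3.1 is in force in every row. The last column refers to $n\ge2$.

| Algorithm | Functions | Condition on $\psi$ in (1.9) | Also necessary |
|---|---|---|---|
| FRSR | class $p$ | $\int_0^1\psi(t)^{1/p-2}dt=\infty$ | yes |
| FRSR | class $p$ for every $p$ | $\psi(t)=Mt^\nu$ with $\nu>1/2$ | yes, among powers |
| PRPSR | $\mathcal L$ bounded | $\psi(0+)=0$ | yes, if $b_1=1$ |
| FRSR | quasiconvex | none | – |
| PRPSR | quasiconvex, $\mathcal L$ bounded | none | – |

Formula (2.4) explains the difference between the two versions. In FRSR, every turn shortens the direction, and only a restart can lengthen it, so small overshoots accumulate. In PRPSR, a short step makes $\beta_k$ large and lengthens the direction. Failure then requires steps that are long on average, and in a bounded set such steps require turning angles that do not tend to zero. For the standard Polak-Ribière-type methods, boundedness of the level set is known to be essential [1].

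Two questions remain open. The functions of Lemma 4.1 have unbounded level sets, as Assumption 3.1 and [2, Theorem 3.6] permit. We have not determined whether (1.10) can be weakened when $\mathcal L$ is bounded. Nor have we proved that $\psi(0+)=0$ is necessary for PRPSR when $b_1<1$.
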